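# Spontaneous Bidding Rings in Truthful Auctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that independent Q-learning algorithms can collude in a second-price auction, although they explore forever and truthful bidding is dominant. The algorithms enter a cycle in which the runner-up bids uniformly at random for most of the time, and the winner occasionally lets him win. We compute the limiting bid frequencies of the stochastic algorithms for any number of bids. On a fine grid the seller loses almost half of the revenue. We then characterize learning-robustness in a class that includes second-price and Myerson auctions. Without counterfactual feedback, only sequential posted prices are robust. A second-price auction is robust exactly when all bidders but at most one receive feedback.

**Keywords:** Q-learning, Collusion, Auctions, Feedback

**JEL Classification Codes:** D44, D47, D83

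## 1 Introduction

A seller who faces bidding algorithms would like to choose a format that needs no supervision. The second-price auction is the natural candidate. Truthful bidding is dominant, and no joint deviation makes two bidders strictly better off. Q-learners also bid competitively in the simulations of Banchio and Skrzypacz (2022).

Banchio and Mantegazza (2022), henceforth BM, show that dominance alone is not enough. In the symmetric fluid limit of a Prisoner's Dilemma, Q-learners cooperate through a linkage that BM call spontaneous coupling. They call a mechanism *learning-robust* if algorithms learn to report truthfully in it. They prove that giving every participant counterfactual feedback makes any strategy-proof mechanism robust. This leaves open which mechanisms need feedback, and who has to receive it.

We answer both questions for single-item auctions that rank bids by priority. Our main result is that the second-price auction is not robust. Two patient $\varepsilon$-greedy Q-learners can sustain the outcome of a bidding ring, in which the right bidder wins but the runner-up stops setting the price. The result concerns the discrete stochastic algorithms, assumes no symmetry, and gives the bid frequencies in closed form. It holds from an open set of initial conditions, and with learning rates under which either algorithm would learn to bid truthfully against a fixed rival.

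The same cycle can arise between any two uninformed bidders whose bids compete on price. This yields an exact characterization of learning-robustness.

### 1.1 Intuition

Let Alice be the winner and Bob the runner-up. Suppose Bob's estimates exceed what he can earn. Every bid he tries disappoints him, so he moves through all of them. Since he loses anyway, he plays them about equally often, and Alice's price falls.

The windfall raises Alice's estimate of her winning bid. Through the continuation value in the Q-learning update, it also slowly raises her estimates of bids that lose. When Bob's optimism wears off, Alice is the one who is disappointed. She tries low bids now and then, Bob wins a few auctions, and his optimism returns.

Each transfer of optimism shrinks it by a factor of about $\kappa=\varepsilon/(1-\gamma)$, where $\gamma$ is the discount factor. But underbidding costs Bob only an amount of order $\varepsilon$. The cycle therefore renews itself when $\kappa^2\gg\varepsilon$.

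### 1.2 Literature Review

BM introduced the sliding dynamics that we use. They note that these dynamics are not uniquely defined when both algorithms are indifferent, and they impose symmetry to obtain their Prisoner's Dilemma results. Our cycle passes through such double indifferences, and we determine how the stochastic process leaves them.

Dolgopolov (2024) and Xu and Zhao (2026) prove that $\varepsilon$-greedy learners compete as exploration vanishes with the other parameters fixed. Xu and Zhao cover second-price auctions with equal values and shared ties, which is also the design of Banchio and Skrzypacz. Our auction has a definite loser, and $\varepsilon$ and $1-\gamma$ are small together.

The closest outcome appears in Kolumbus and Nisan (2022). With multiplicative weights, the runner-up stops learning because the winner stops making mistakes. Aggarwal et al. (2024) extend this to other deterministic truthful auctions. Enough exploration removes that problem for mean-based learners (Feng et al., 2021), and broad classes of algorithms eliminate strictly dominated actions (Nisan and Zerah, 2026). In our model exploration never stops, and every underbid is strictly suboptimal in expectation in every period.

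The disappointment mechanism is related to the aspiration learning of Karandikar et al. (1998). Compte (2023) observes that the continuation term keeps Q-values together. Sequential posted prices also arise from notions of simplicity for human bidders (Pycia and Troyan, 2023).

## 2 Model

### 2.1 Learning Algorithms in Auctions

A *priority auction* gives each of finitely many bidders a finite nonempty set of bids $B_i\subset(0,1)$. It ranks all pairs $(i,b)$ in a strict order that increases in $b$ for each $i$. The highest-ranked submitted bid wins, and the winner pays the lowest of her bids that would have won. Examples include second-price auctions with a fixed tie-breaking order, quality-weighted auctions, and Myerson auctions on a grid.

Bidder $i$ has a fixed value $v_i\in(0,1)\setminus B_i$ and a quasilinear payoff $u_i$. Algorithms do not overbid. The action set $A_i$ consists of abstention and the bids below $v_i$. It has $K_i$ elements, and the highest is $t_i$.

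An action is *truthful* if it wins against the same rival actions as $t_i$. Let $T_i$ be the set of truthful actions, and call the others *underbids*. No available rival bid is ranked between two truthful actions, so they lead to the same outcome for everyone.

In each period, bidder $i$ plays a uniformly random action with probability $\varepsilon$, independently of everything else. Otherwise she plays her *greedy* action, the highest action that maximizes $Q^i$. She updates only the action $a$ that she played:

$$Q^i_a\leftarrow Q^i_a+\alpha_{i,k}\Big[u_i+\gamma\max_bQ^i_b-Q^i_a\Big].\tag{1}$$

Until Section 4 we make the following assumption.

**Assumption C.** Only Alice ($i=1$) and Bob ($i=2$) have an available bid, and $t_1$ beats $t_2$. Every action of Bob other than $t_2$ strictly lowers the price that Alice pays when she bids $t_1$.

On a common grid, the last condition holds whenever Bob has at least two available bids. Assumption C implies $T_2=\{t_2\}$. Write $n=|T_1|$ and $K=K_2$. The learning rates are $\alpha_{i,k}=\lambda_i\alpha_k$, where $\lambda_1=1$ and $\lambda_2=\lambda$.

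### 2.2 Approximation in Continuous Time

Let $r_i(a,g)$ be the expected payoff of $a$ when the rival's greedy action is $g$, and put $r_i^*=r_i(t_i,t_j)$. An action $a$ of bidder $i$ has a cost to her and a benefit to her rival:

$$c_a=r_i^*-r_i(a,t_j),\qquad \omega_a=r_j(t_j,a)-r_j^*.$$

Both vanish for truthful actions. For underbids, as $\varepsilon\to0$,

$$\omega_a\asymp1,\qquad c_a\asymp\sigma_i,\qquad\text{where }\sigma_1=1,\ \sigma_2=\varepsilon.$$

Set $\beta=1-\gamma$, $e_i=\varepsilon/K_i$ and $\kappa_i=e_i/\beta$. Define normalized estimates, *levels* and *gaps* by

$$x^i_a=\beta Q^i_a-r_i^*,\qquad y_i=\max_ax^i_a,\qquad d^i_a=y_i-x^i_a.$$

With step $s=\beta\alpha_k$, the played action moves by $\lambda_is\,[u_i-r_i^*-y_i+d^i_a/\beta]$. Fluid time $\tau$ is the sum of the steps.

Suppose one bidder, the *holder* $H$, has a truthful greedy action. Call the other the *free* bidder $F$. The fluid equations for $F$ are

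$$\dot x_a=\lambda_F\big[-\pi_a(y+c_a)+\kappa_Fd_a\big],\qquad \pi_a=e_F+(1-\varepsilon)g_a,\tag{2}$$

where $g(\tau)$ is a probability distribution on actions with zero gap. Let $G$ be its mass on underbids, and let $w=\sum_ag_a\omega_a\asymp G$.

Tildes mark the holder's variables, and $\tilde y$ is her maximum over truthful actions. Her equations are

$$\dot{\tilde y}=\lambda_Hp\,(w-\tilde y),\qquad \dot{\tilde x}_a=\lambda_H\big[e_H(w_a-\tilde c_a-\tilde y)+\kappa_H(\tilde y-\tilde x_a)\big].\tag{3}$$

The second equation applies to her non-greedy actions, and $0\le w_a=O(G)$ is the gain of action $a$ from $F$'s underbidding. The coefficient $p$ lies in $[1/K_H,1]$. It equals $1-\varepsilon+e_H$ while she holds a single action.

## 3 Q-learning in the Second-Price Auction

### 3.1 Theoretical Results

We start from an Alice who has learned the auction and a Bob who is optimistic. Alice's correct values against a truthful Bob are $Q^*_a=r_1(a,t_2)+\gamma r_1^*/\beta$.

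**Assumption I.** Bob's initial Q-values all equal some $q\in[1,1/\beta]$. Alice's lie within $1$ of $Q^*$, have a unique maximum, and rank truthful actions above underbids.

**Theorem 1.** *Let Assumption C hold. Fix $\theta\in(0,\frac12)$, $\lambda\in(0,1/n]$ and $\delta>0$, and put*

$$\varphi=\frac{K(1-2\theta)}{K(1-2\theta)+2\theta}.$$

*Call bid frequencies collusive if Alice is truthful with frequency at least $1-\delta$ and Bob's frequencies are within $\delta$, in total variation, of*

$$\varphi\cdot\mathrm{Uniform}(A_2)+(1-\varphi)\cdot\mathbf 1_{t_2}.$$

*Let $\varepsilon$ be sufficiently small and $\gamma=1-\varepsilon^{1-\theta}$. Start at, or sufficiently near, a state satisfying Assumption I.*

1. *Let $\alpha_k=\alpha$. There is $\zeta>0$ such that, with probability tending to one as $\alpha\to0$, the frequencies in the first $\lfloor\alpha^{-1-\zeta}\rfloor$ auctions are collusive.*
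2. *Let $\alpha_k=1/(k+k_0)$. With probability tending to one as $k_0\to\infty$, both bidders have underbids as greedy actions infinitely often, and the $\alpha_k$-weighted frequencies are collusive at every sufficiently long horizon.*

The horizon in part 1 contains of order $\alpha^{-\zeta}$ cycles. If both bidders have the same available bids on a common grid, then $n=1$, and the theorem covers identical algorithms.

**Corollary 1.** *In a second-price auction on a grid $\{h,2h,\dots\}$, collusive frequencies give average revenue within $h+O(\delta)$ of $(1-\varphi/2)\,t_2$. Truthful revenue is within $h$ of $t_2$.*

Indeed, Alice's price is within $h$ of Bob's bid, with abstention counted as zero. When Bob has nineteen bids and $\theta=1/4$, we get $\varphi=20/21$.

### 3.2 Sketch of the Proofs

Put $\kappa=\varepsilon^\theta$ and $\ell=\log(1/\varepsilon)$. Fix $0<\theta_0<\min\{\theta,1-2\theta\}$. The process alternates between two compact sets, indexed by the free bidder:

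$$Z_2:\quad \varepsilon^{1-\theta_0}\le y_2\le1,\quad d^2_a\le y_2/2,\quad |x^1_a|\le\kappa\quad\text{for all }a;$$

$$Z_1:\quad \kappa\le y_1\le\kappa\ell^2,\quad d^1_a\le y_1/2,\quad |x^2_a|\le\varepsilon\quad\text{for all }a.$$

Let $W_i=|y_i|\sum_{a\notin T_i}\omega_a/c_a$. This measures the largest windfall that $i$'s disappointment can give her rival. When the roles change, we will have

$$y_F\le1/\ell,\qquad |y_H|\le y_F/\sqrt\ell,\qquad W_H\le(1-\lambda/2)\,y_F.\tag{4}$$

The first lemma follows the fluid dynamics through half a cycle.

**Lemma 1.** *Let $\varepsilon$ be small. Take a solution of (2)–(3) that starts in $Z_F$ at level $Y=y_F$. Suppose that all truthful actions and some underbid of $F$ start with zero gap, and that $H$ holds a single truthful action on an initial interval.*

*Then there is a first time $\tau^*>0$ at which an underbid of $H$ reaches $\tilde y$, and it crosses $\tilde y$ transversally. The state at $\tau^*$ strictly satisfies the inequalities defining $Z_H$, and (4) with the roles exchanged. Moreover:*

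- *(a) If $F=2$, put $\tau_1=(K/\lambda)\log(Y/\varepsilon)$. Then $\tau^*=\tau_1+\theta\ell/\lambda+O(\log\ell)$. Bob's play is within $O(1/\ell)$ of uniform for time $\tau_1-O(\log\ell)$, and $\int G=O(\log\ell)$ over the remaining time.*
- *(b) If $F=1$, then $\tau^*=\theta\ell/\lambda+O(\log\ell)$ and $\int G=o(1)$. Bob's final level is of order $\kappa Y$.*

At $\tau^*$ both bidders may be indifferent between several actions. The fluid model then admits several continuations. The second lemma shows which one the algorithms take.

**Definition 1.** A period with step $s$ is a *handover to $F$* if the state lies in $Z_F$ and satisfies (4), the greedy action of $F$ is an underbid, and

$$x^i_a-x^i_t\le s\log^2(1/s)\qquad\text{for both }i\text{ and all }a\notin T_i,\ t\in T_i.\tag{5}$$

**Lemma 2.** *For each small $\varepsilon$ there are $\tau_0,\zeta_0>0$ with the following property. After a handover with sufficiently small step $s$, with probability at least $1-s^{\zeta_0}$, bidder $H$ holds a single truthful action from $\lceil s^{-1/2}\rceil$ periods later until fluid time $\tau_0$ has elapsed.*

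Theorem 1 follows by alternating the two lemmas. All proofs are in the Appendix.

### 3.3 Interpretation

In BM's Prisoner's Dilemma the algorithms deviate together, to a profile that both prefer. No such profile exists here. The algorithms take turns, and each deviation leaves the rival with expectations that truthful play cannot meet.

The continuation term is essential to this. It is common to all actions, but under (1) it reaches them at different times. Without it the problem disappears, for any number of bidders. Call learning rates *standard* if they are deterministic, lie in $(0,1]$, and satisfy $\sum_k\alpha_{i,k}=\infty$ and $\sum_k\alpha_{i,k}^2<\infty$.

**Proposition 1.** *In any priority auction with $\gamma=0$, positive exploration and standard learning rates, almost surely all greedy actions are eventually truthful.*

The proof adapts the elimination of overwhelmed actions in Friedman and Shenker (1998). It follows the order of an ascending auction (compare Li, 2017).

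## 4 Application: Learning-Robust Auction Design

Now allow any number of bidders. After each auction the seller gives the bidders in a set $I$ their minimum bid to win, which is BM's menu feedback. These *informed* bidders apply (1) to all actions, using counterfactual payoffs. The others update only the action played.

**Definition 2.** A priority auction with informed set $I$ is *learning-robust* if, almost surely, all greedy actions are eventually truthful. This must hold for all values, initial Q-values, parameters $\varepsilon_i\in(0,1)$ and $\gamma_i\in[0,1)$, and standard learning rates.

Two bidders *interlace* if some bid of one is ranked between two bids of the other.

**Theorem 2.** *A priority auction is learning-robust if and only if no two uninformed bidders interlace. When robustness fails, it fails on an open set of values with identical algorithms. In particular:*

1. *Without feedback, the learning-robust priority auctions are exactly those in which the bidders are ranked in a fixed order, and so face sequential posted prices.*
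2. *A second-price auction on a common grid of at least two bids is learning-robust if and only if at most one bidder is uninformed.*

Within this class, a seller who wants robustness and wants one bidder's bid to set another's price must provide feedback.

## 5 Conclusion

Dominant strategies, the absence of mutually profitable deviations, and permanent exploration do not together protect an auction from algorithmic collusion. Among priority auctions, feedback can be dropped only by giving up price competition.

Our results have limits. Theorem 1 is asymptotic, and concerns two active bidders, fixed tie-breaking and a specified region of initial conditions. For constant learning rates it covers a long finite horizon and says nothing about the stationary distribution. We do not know whether the restrictions $\theta<1/2$ and $\lambda\le1/n$ are necessary. Theorem 2 treats each bidder as fully informed or uninformed, and leaves coarser signals open.

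## Appendix

### Two standard tools

**Drift bounds** (Hajek, 1982). Let $V_k$ have bounded increments and conditional drift at least $c>0$ up to a stopping time. For small $\eta>0$, the stopped process $\exp(-\eta V_k+\eta ck/2)$ is a supermartingale. Therefore, before the stopping time:

- **(D1)** $V$ ever falls by $j$ with probability at most $e^{-\eta j}$.
- **(D2)** $V_k-V_0\le ck/4$ has probability at most $e^{-\eta ck/4}$.
- **(D3)** If the drift bound is assumed only when $V<0$, then $V_k<-j$ has probability at most $Ce^{-\eta j}+e^{-\eta V_0-\eta ck/2}$.

For (D3), sum over the last time at which $V\ge0$.

**Fluid limits** (compare Benaïm et al., 2005). Define the *constrained process* by taking the holder's greedy action, and the maximum in her update, over $T_H$ only. With the same random draws, it agrees with the true process until her greedy action first becomes an underbid.

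Fix $\varepsilon$, a bounded set of initial states and a fluid horizon. The Q-values stay bounded. By Azuma's inequality, for small $s$ the martingale parts of all estimates and step-weighted action counts stay below $s^{1/3}$ with probability at least $1-s$. Call such paths *regular*.

Any sequence of regular paths with $s\to0$ has a uniformly convergent subsequence, along which the indicators of greedy profiles converge weak-$*$. An action with positive limiting gap receives no greedy weight. Hence the limit solves (2)–(3), and $F$'s action counts converge to $\int\pi$. If $j$ truthful actions of $H$ are tied at the top, summing their equations gives $p=(1-\varepsilon)/j+e_H$.

### Proof of Lemma 1

In this proof, constants do not depend on $\varepsilon$, and all times are $O(\ell)$.

*The free bidder.* At almost every time, each coordinate with zero gap has derivative $\dot y$. For these actions,

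$$\lambda_F\pi_a(y+c_a)=-\dot y.\tag{6}$$

One of them has $\pi_a\ge1/K_F$, so $-\dot y\ge\lambda_Fy/K_F$ while $y>0$. An action with positive gap falls at rate at most $\lambda_Fe_F(y+c_a)$. Truthful actions therefore keep zero gap. Applying (6) to them shows that $y$ stays positive and that

$$w\le W_F/(1-\varepsilon).\tag{7}$$

While $y\ge\varepsilon\ell\sigma_F$, we have $e_F(y+c_a)\le y/(4K_F)$. Every positive gap then shrinks at rate at least $\frac34|\dot y|$. Zero gaps stay zero, and all gaps have vanished by the bounded time at which $y=Y/4$. Since some underbid has zero gap from the start, (6) gives

$$G\asymp\frac{y}{y+\sigma_F}\qquad\text{while }y\ge\varepsilon\ell\sigma_F.\tag{8}$$

*The holder.* Until her held action ties with another, $p=1-O(\varepsilon)$ is constant. Since $\kappa\ell\to0$ and $e_H=o(\kappa)$, integrating (3) gives

$$\tilde y(\tau)=\tilde y(0)e^{-\lambda_Hp\tau}+\lambda_Hp\int_0^\tau e^{-\lambda_Hp(\tau-u)}w(u)\,du,\tag{9}$$

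and, for each of her other actions,

$$\tilde x_a(\tau)=(1+o(1))\lambda_H\kappa_H\int_0^\tau\tilde y+O\Big(\|\tilde x(0)\|+\varepsilon\int_0^\tau G+\varepsilon\sigma_H\ell\Big).\tag{10}$$

*Case (a): Bob is free.* Here $\tau_1\asymp\ell$. Once all his gaps vanish, (6) and $\sum_a\pi_a=1$ imply

$$\frac{d}{d\tau}\sum_a\log(y+c_a)=-\lambda.$$

With $z=y/\varepsilon$, this gives $z(1+z)^{K-1}\asymp e^{-\lambda(\tau-\tau_1)}$. By (8),

$$G\asymp\min\{1,e^{-\lambda(\tau-\tau_1)}\}\qquad\text{for }\tau\le\tau_1+\ell/(2\lambda).$$

Throughout this range $z\gtrsim\sqrt\varepsilon$, so (8) does apply. While $z\ge\ell$ and all gaps vanish, (6) gives $\pi_a=1/K+O(1/\ell)$. This proves the claims about Bob's play.

On $(0,\tau_1+1]$, Alice's held estimate has risen by at least a constant times $\min\{\tau,1\}$. Her other estimates move at rate $O(\kappa)$, so there is no tie. For $u=\tau-\tau_1\in[1,\ell/(2\lambda)]$, equation (9) and $\lambda\le1$ give

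$$e^{-\lambda u}\lesssim\tilde y\lesssim ue^{-\lambda u},\qquad\int_0^\tau\tilde y\asymp\ell.$$

By (10), her other estimates agree up to a factor $1+o(1)$ and are of order $\kappa\ell$. As $\theta<1/2$, the first tie occurs in this range, at $u=\theta\ell/\lambda+O(\log\ell)$. Her level is then $Y'\asymp\kappa\ell$.

On any bounded interval before this tie, $\kappa\lesssim z\lesssim\kappa\ell$. By (6), on that interval $w=(1+o(1))W_2$ and $\dot y/y=-\lambda+o(1)$. Equation (9) then gives, at the tie,

$$\liminf_{\varepsilon\to0}\frac{Y'}{W_2}\ge\int_0^\infty e^{-(1-\lambda)u}\,du.$$

Thus $W_2\le(1-\lambda+o(1))Y'$. All of Bob's estimates equal $y=O(\varepsilon Y')$.

*Case (b): Alice is free.* Her $n$ truthful actions have equal weights, with total $1-O(\varepsilon+y)$. Hence $y\asymp Ye^{-\tau/n}$. By (7) we always have $G\lesssim y$, and by (8) we have $G\asymp y$ for $\tau\le\ell/3$.

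On $(0,1]$, Bob's held estimate has risen by at least a constant times $Y\tau$. His other estimates move at rate $O(\kappa Y)$, so there is no tie. For $1\le\tau\le\ell/(2\lambda)$, equation (9) gives

$$\tilde y\asymp Yf(\tau),\qquad f(\tau)=\int_0^\tau e^{-\lambda(\tau-u)-u/n}\,du.$$

For the lower bound, note that the integrand is nonincreasing because $\lambda\le1/n$, and that $G\asymp y$ on a fixed initial fraction of $[0,\tau]$. We also have

$$e^{-\lambda\tau}\lesssim f(\tau)\le\tau e^{-\lambda\tau},\qquad f(\tau)\ge\tau e^{-\tau/n}.$$

So $\int_0^\tau\tilde y\asymp Y$. The main term of (10) is of order $\kappa Y\ge\kappa^2$, and the error is $O(\varepsilon)=o(\kappa^2)$. Bob's other estimates therefore agree up to a factor $1+o(1)$. The first tie occurs at $\tau=\theta\ell/\lambda+O(\log\ell)$, at a level $Y'\asymp\kappa Y$.

At the tie, $W_1\asymp y\lesssim Y'/\ell$. Alice's estimates lie in $[-O(\varepsilon\ell),y]$, because they start positive and fall at rate $O(\varepsilon)$ when their gaps are positive. Finally, $\int G=O(Y)=o(1)$.

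*The crossing.* In either case, (7) and the bound on $W_F$ show that $\tilde y$ falls at a rate of order $Y'$ near the first tie. The holder's non-greedy estimates are within $o(Y')$ of $\tilde y$ and move at rate $o(Y')$. So an underbid crosses $\tilde y$ transversally within time $o(1)$, even if the first tie was with another truthful action.

At that time the holder's gaps are $o(Y')$. The remaining inequalities follow from the orders just computed, using $2\theta<1-\theta_0$ in case (b). ∎

### Proof of Lemma 2

Fix a small $\varepsilon$. Constants may now depend on $\varepsilon$, except for $h_0$ and $C_0$ below.

*Localization.* Let $S_i$ be the set of actions with gap at most $\xi$ at the handover. Choose $\tau_0$ so small that, during fluid time $\tau_0$, no other action can become greedy, levels and gaps change by at most $\xi$, and steps change by a factor of at most two. Stop all processes at the end of this window. From now on we consider only actions in $S_i$.

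Put $X^i_a=x^i_a/(\lambda_is)$, and freeze $y_i$ at its handover value. When the rival's greedy action is $g$, the drift of $X^i_a$ is

$$\pi_a\big[r_i(a,g)-r_i^*-y_i\big]+O(\xi/\beta),$$

up to a factor in $[\frac12,1]$ common to all coordinates. Here $\pi_a$ is the probability of playing $a$. Every drift to which we apply (D1), (D2) or optional stopping has a strict margin, uniformly over handover states. We take $\xi$ small and suppress the error and the common factor.

We use three facts.

- **(F1)** A bid that beats a rival's underbid earns at least $r_i^*+y_i+h_0$ against it, with or without the rival's exploration. Here $h_0>0$ is independent of $\varepsilon$. This follows from $\omega_a\asymp1$ and (4).
- **(F2)** If an underbid $a$ does not win against $g$, then $r_i(a,g)-r_i^*-y_i=-(y_i+c_a)$. This is negative by (4).
- **(F3)** For truthful $t$ and an underbid $a$, the difference $r_i(t,g)-r_i(a,g)$ is positive for every $g$, because the rival explores.

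We construct a *trial* that can begin any number $m\ge\log^2(1/s)$ of periods after the handover, with $m\le s^{-1/2}$. It ends by period $C_1m$, and succeeds with conditional probability at least some $p_0>0$. By (5) and bounded increments, no underbid leads a truthful action by more than $O(m)$ during the trial. Likewise, $F$'s truthful actions lead her best underbid by at most $O(m)$.

*Step 1: make $H$'s greedy action truthful.* Suppose it is an underbid. Call the bidder whose greedy action $b$ wins at the greedy profile the leader. The other bidder, the follower, has an underbid as his greedy action. A *round* ends when the follower's greedy action is truthful or beats $b$.

With probability bounded below, neither bidder explores in the first $N$ periods, where $N$ is a large constant. Unless the round has already ended, (F1) then gives $b$ a lead of order $N$ over the leader's other actions. These leads have drift at least $h_0/2$ while $b$ is greedy and the round continues. By (D1), $b$ stays greedy throughout the round with probability at least $3/4$.

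Let $t$ be the follower's best truthful action. For each of his underbids $a$ that loses to $b$, (F2) shows that $X_t-X_a$ has drift at least $e_j[r_j(t,b)-r_j(a,b)]$, where $j$ is the follower. This is positive by (F3). By (D2), all these differences turn positive within $O(m)$ periods unless the round ends or $b$ is displaced, except with probability $1/4$. Once they are all positive, the round has ended.

So with probability bounded below, the round ends within $O(m)$ periods with $b$ still greedy. Either $H$'s greedy action is now truthful, or there is a new leader with a higher-ranked bid. There are at most $K_1+K_2$ rounds. If both greedy actions are initially abstention, the same bound on $X_t-X_a$ produces a leader within $O(m)$ periods. Step 1 therefore succeeds within $O(m)$ periods with probability bounded below.

*Step 2: bring $F$ close to underbidding.* Define $F$'s lead by

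$$L=\max_{t\in T_F}X^F_t-\max_{a\notin T_F}X^F_a.$$

Let $R$ be the first period at which $L<0$. We first show that, from any period at which both greedy actions are truthful,

$$\mathbb E[\text{time until }R]\le C(L+1).\tag{11}$$

Let $\psi(x)=\int_{-\infty}^x\min\{1,(1+\rho u)^+\}\,du$ for a small $\rho>0$. This function is nonnegative, has slope in $[0,1]$, and has slope one on $[0,\infty)$. Its second-order contribution to any drift is $O(\rho)$, which we also suppress. Fix $F$'s currently best underbid $a^*$, and put

$$Z=\sum_{t\in T_F}\psi(X^F_t-X^F_{a^*}),$$

$$M=Z+\frac1{1-\varepsilon}\sum_{a\notin T_H}\frac{\omega_a}{c_a}\,\psi\Big(X^H_a-\max_{t\in T_H}X^H_t\Big).$$

Let $g$ be $H$'s greedy action. Before $R$, the term of $Z$ for $F$'s greedy action has slope one. Also $0\le r_F(t,g)-r_F(a^*,g)\le\omega_g+c_{a^*}$. Hence

$$\operatorname{drift}Z\le(1-\varepsilon)(\omega_g-y_F)+\varepsilon(\omega_g+c_{a^*})=\omega_g-(1-\varepsilon)y_F+\varepsilon c_{a^*}.\tag{12}$$

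A maximum increases by at least the increment of its current maximizer. So the $\psi$-term for an underbid $a$ of $H$ has drift at most $|y_H|-(1-\varepsilon)c_a\mathbf 1_{\{a=g\}}$. The terms in $\omega_g$ cancel, leaving

$$\operatorname{drift}M\le-(1-\varepsilon)y_F+\varepsilon c_{a^*}+\frac{W_H}{1-\varepsilon}\le-\frac{\lambda y_F}4.$$

The last step uses (4) and the fact that $\varepsilon c_{a^*}=o(y_F)$ on $Z_F$. Since $M\ge0$ and its initial value is $O(L+1)$, optional stopping proves (11).

Now let $U$ be the first period at which $H$'s greedy action is truthful and $L\le N_0$, for a large integer $N_0$. If $R<U$, then $R$ falls in a stretch of periods during which $H$'s greedy action is an underbid. That stretch directly follows a period with both greedy actions truthful and $L\in(j,j+1]$, for some $j\ge N_0$.

Applying (11) at the first such period shows that their expected number before $R$ is at most $C(j+2)$. During a stretch, (F1) gives positive drift to the lead of $F$'s best truthful action over each underbid. By (D1), the stretch reaches $R$ with probability at most $Ce^{-\eta j}$. Thus

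$$\mathbb P(R<U)\le\sum_{j\ge N_0}C(j+2)e^{-\eta j}\le\frac14$$

for large $N_0$. By (11) and Markov's inequality, $U$ occurs within $O(m)$ periods with probability at least $1/2$.

*Step 3: lock in the holder.* At $U$, let $t$ be $H$'s greedy action, and define $Z$ using $F$'s best underbid $a^*$ at that time. Then $Z=O(1)$. Its increments are bounded by a constant $C_0$ independent of $\varepsilon$. Put $\mu=h_0/(4C_0)$ and

$$V_a=X^H_t-X^H_a-\mu Z\qquad(a\ne t).$$

Suppose $t$ is greedy. If $F$'s greedy action is an underbid, (F1) gives $V_a$ drift at least $h_0/4$. If it is truthful, (12) gives drift at least $\mu y_F/2-|y_H|$, which is positive by (4). Since $Z\ge0$, action $t$ remains greedy as long as all $V_a$ are positive.

With probability bounded below, $H$ plays $t$ and $F$ plays $a^*$ in each of the next $N_1$ periods, for a large constant $N_1$. This keeps $t$ greedy and makes every $V_a$ as large a constant as we wish. By (D1) and (D2), with probability at least $1/2$ they stay positive for $m$ more periods and end above $cm$. Call this a success. After a success, (D1) shows that $t$ stays greedy for the rest of the window, except with probability $Ce^{-\eta cm}\le s$.

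*Repetition.* Start trials at periods $C_1^j\lceil\log^2(1/s)\rceil$, for $j=0,1,\dots$. Of order $\log(1/s)$ trials finish before period $s^{-1/2}$. The probability that all fail is at most $(1-p_0)^{c\log(1/s)}$, a positive power of $s$. ∎

### Proof of Theorem 1

Fix a small $\varepsilon$, and consider a handover with small step $s$. Apply Lemma 2, and start the constrained process $\lceil s^{-1/2}\rceil$ periods later. By then the state has moved by $O(s^{1/2})$.

Consider regular paths on the event of Lemma 2. By Definition 1, every limit of such paths as $s\to0$ satisfies the hypotheses of Lemma 1. The crossing in that lemma is transversal and its final inequalities are strict. So for all small $s$, the holder's greedy action next becomes an underbid at a state in $Z_H$ that satisfies (4) with the roles exchanged. The duration, the endpoint and the action frequencies are within $o(1)$ of those of a solution in Lemma 1. These statements are uniform over handovers, since a sequence of counterexamples would have a convergent subsequence.

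It remains to check (5). While the holder's greedy action is truthful, suppose that $x^i_a>x^i_t$ for an underbid $a$ and a truthful $t$. Then $t$ is not greedy, and the gap terms push the difference down. For the free bidder, the other terms contribute

$$-\pi_a(y+c_a)+e_Fy\le-e_Fc_a,$$

because $y+c_a>0$ along the paths considered. For the holder, both actions are played only by exploration, and the drift is negative by (F3).

Apply (D3) to $(x^i_t-x^i_a)/s$, and take a union bound over the $O(1/s)$ possible final periods. Each of these is at least $c/s$ periods after the start. So (5) holds at the end, except with probability $O(s)$. A handover is therefore followed by a handover to the other bidder, except with probability $O(s^{\zeta_1})$, where $\zeta_1=\min\{\zeta_0,1\}$.

A state satisfying Assumption I lies in $Z_2$. Indeed, Bob has zero gaps and $\beta/2\le y_2\le1$, while $|x^1_a|=O(\beta)=o(\kappa)$. Alice's unique maximum persists for a positive fluid time, which takes the place of Lemma 2. The argument above then yields a first handover. It applies equally to initial states converging to this one, and hence to a neighborhood.

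Each half-cycle takes a fluid time bounded above and below by positive constants that depend on $\varepsilon$. In part 1 there are $O(\alpha^{-\zeta})$ half-cycles, so the total failure probability vanishes if $\zeta<\zeta_1$. In part 2 the step falls geometrically from one handover to the next. The failure probabilities over all time therefore sum to $O(k_0^{-\zeta_1})$.

Finally, Lemma 1(b) shows that each of Bob's half-cycles after the first starts with

$$\log(Y/\varepsilon)=(1-2\theta)\ell+O(\log\ell).$$

Up to $O(\log\ell)$, each full cycle thus contains time $K(1-2\theta)\ell/\lambda$ of nearly uniform bidding by Bob, and time $2\theta\ell/\lambda$ of truthful greedy play. Alice underbids for a vanishing fraction of the cycle. The frequencies in every cycle are within $O(\log\ell/\ell)$ of those claimed. The first half-cycle and an incomplete last cycle are negligible. ∎

### Proof of Proposition 1

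We use a standard averaging fact. Let $V_{k+1}=V_k+\alpha_k\chi_k(R_k-V_k)$, with $R_k$ bounded, $\chi_k\in\{0,1\}$, $\sum\alpha_k\chi_k=\infty$ and $\sum\alpha_k^2<\infty$. The noise is a convergent martingale. So if the mean of $R_k$, given the past and $\chi_k$, is eventually at least $r$, then $\liminf V_k\ge r$. The analogous upper bound also holds. With positive exploration, each action's indicator almost surely satisfies $\sum\alpha_k\chi_k=\infty$.

Order all underbids by priority, with abstentions first. Suppose those before $(i,a)$ are eventually never greedy. We claim that the expected payoff of $a$ is eventually a constant $r$. This is clear for abstention. Otherwise, a rival whose truthful actions rank below $(i,a)$ is eventually truthful, by induction. Every other rival eventually has a greedy bid that beats $a$, and which one it is does not affect the payoff of $a$.

Exploration makes the expected payoff of $t_i$ at least $r+c$ for some $c>0$. Hence $Q^i_a\to r$ and $\liminf Q^i_{t_i}\ge r+c$. So $a$ is eventually never greedy, which completes the induction. ∎

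### Proof of Theorem 2

*Sufficiency.* For an informed bidder, the continuation term cancels from $Q_t-Q_a$. If $t$ is truthful and $a$ is an underbid, this difference averages payoff differences whose conditional means are bounded below by a positive constant. By the averaging fact, her greedy action is eventually truthful.

If no two uninformed bidders interlace, they can be ordered so that all bids of each outrank all bids of later ones. An uninformed bidder's payoff then depends only on her own action and on those of informed or earlier bidders. By induction, these bidders are eventually truthful.

Suppose they are truthful from a fixed period on. Her rewards are then bounded, with conditional means $r_a$ that depend only on her action. The learning rates applied to each action have divergent sum and summable squares. Under these conditions, Tsitsiklis (1994) gives

$$Q_a\to r_a+\frac{\gamma_i\max_br_b}{1-\gamma_i}\qquad\text{almost surely.}$$

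Exactly the truthful actions maximize $r_a$. Coupling with this stationary environment from each of the countably many possible starting periods completes the induction.

*Necessity.* Label two interlacing uninformed bidders so that $(1,b)\prec(2,b')\prec(1,b'')$. Replace $b'$ by bidder 2's lowest bid above $(1,b)$. Then replace $b''$ by bidder 1's lowest bid above $(2,b')$. Choose values with $t_1=b''$ and $t_2=b'$, and give every other bidder a value below her lowest bid. These conditions define a nonempty open set.

Every lower action of bidder 2 reduces bidder 1's price from $b''$ to at most $b$. So Assumption C holds with $n=1$. Part 2 of Theorem 1, with $\lambda=1$, gives identical algorithms with standard learning rates that fail to learn with positive probability.

If no two bidders interlace, the item goes to the first bidder in a fixed order who does not abstain, at the price $\min B_i$. This is a sequential posted price. On a common grid with at least two bids, every pair interlaces. The two special cases follow. ∎
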